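\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\vol}{vol}

\title{The Communication Complexity of\\ Federated Shortfall Risk Optimization}
\author{Claude}
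\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits $m\ge2$ clients must exchange to minimize, to accuracy $\eps$, the utility-based shortfall risk (UBSR) of a portfolio of $d$ assets under their pooled distribution. Asset losses are bounded, and portfolios are long-only with arbitrary convex constraints. Protocols are interactive and have shared randomness and unrestricted local computation. We prove a dichotomy for small $\eps$ and $d\ge\eps^{-8}$. For every convex loss function, the cost is $d\min\{m,\eps^{-2}\}$ bits up to logarithmic factors, so the whole optimization costs about as much as one gradient evaluation. For every non-convex loss function, including that of Value-at-Risk, $\Omega(d\eps^{-2})$ bits are needed even with two clients, once the range of the losses is large enough. When the loss function is locally bi-Lipschitz, uploading raw samples attains this bound up to logarithmic factors. The convex upper bound comes from a path-following method that works on an arbitrary convex body and compresses each step to about $\sqrt d$ numbers. Its analysis uses the logarithmic bound on the Poincar\'e constant of log-concave measures. On a fixed set of $M$ scenarios, the method minimizes any convex risk measure with $m(d+M^4)$ bits, up to factors polylogarithmic in the problem size and in $1/\eps$.
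\end{abstract}

\section{Introduction}

The data needed to assess a risk are often divided among several institutions, desks or devices. If the criterion is the expected loss of a portfolio, this causes little difficulty: each party reports its vector of mean losses, and a server optimizes the average. A risk measure has no such summary. The weight that it gives to a scenario depends on the portfolio and on the scenarios held by everyone else. The usual remedies are to upload the data, or to run a gradient method and exchange a vector with one entry per asset at every iteration. Both multiply the communication by a power of $1/\eps$, where $\eps$ is the required accuracy.

Utility-based shortfall risk (UBSR) \cite{FS} is a family of risk measures indexed by a loss function $l$. Gupte, Prashanth and Bhat \cite{GPB} developed gradient methods for UBSR with a vector parameter, and named horizontal federated learning as a setting for them. They also allowed $l$ to be non-convex, which brings Value-at-Risk (VaR) and S-shaped preferences into the family, and they tested both kinds of loss function on portfolios. These two features of their work raise the questions that we address. How much communication does risk sensitivity require? How does the answer depend on $l$?

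\paragraph{Our contributions.}
We consider long-only portfolios of $d$ assets with bounded losses, under convex constraints known to all of the $m\ge2$ clients. We count bits. Shared randomness and local computation are free, and the number of rounds is unrestricted.

First, for every convex $l$, we give a protocol that uses $\tO(\min\{m,\eps^{-2}\}(d+\eps^{-8}))$ bits, with no smoothness assumption on $l$. We show that this is optimal up to logarithmic factors when $\eps$ is small and $d\ge\eps^{-8}$. In that regime, convex UBSR costs the same as the expected loss. With a fixed number of clients, only polylogarithmically many bits per asset are exchanged during the entire optimization.

Second, for every non-convex $l$ and a large enough range of losses, we prove that $\Omega(d\eps^{-2})$ bits are necessary when $\eps$ is small and $d\ge\eps^{-2}$. If $l$ is locally bi-Lipschitz, it follows that no protocol improves on uploading samples by more than logarithmic factors. Thus, for such loss functions, few clients and many assets, convexity is exactly the property that makes federation cheaper than pooling the data.

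Finally, we prove a general result on convex feasibility, from which the first bound follows. Let $K\subset\R^n$ be a known convex body and let $A$ be an unknown $k\times n$ matrix whose kernel meets the interior of $K$. We find a point of $K$ that nearly lies in the kernel from $\tO(n+k^2\sqrt n)$ scalar measurements $y^TAv$, although $A$ has $kn$ entries. The dependence on accuracy and conditioning is polylogarithmic. In the offline setting, this gives protocols for every convex risk measure, and for smooth convex losses that need not be linear in the decision.

\paragraph{Related work.}
Estimation and optimization of UBSR from samples are studied in \cite{HZ,Hegde,GPB,RP}. For a smooth convex objective, the method of \cite{GPB} takes $\tO(\eps^{-2})$ gradient steps. Lan and Zhang \cite{LZ} give methods for risk-averse distributed optimization that are optimal in the number of rounds within a class of algorithms. There the risk is taken over the workers' losses and each message is a full vector. Recent distributed and federated methods for Conditional Value-at-Risk (CVaR) appear in \cite{Wang,RK}. We know of no earlier determination of the number of bits needed for UBSR.

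The communication complexity of convex optimization goes back to \cite{TL}; see \cite{AS,VWW,Ghadiri} for later developments. For our problem with two clients and convex $l$, the standard tools give the following bounds. Uploading samples costs $\tO(d\eps^{-2})$ bits. Smoothing and acceleration \cite{Nes} cost $\tO(d\eps^{-1})$, or $\tO(d\eps^{-1/2})$ for smooth $l$. Cutting planes cost $\tO(d^2)$. For matrix games over simplices and balls, $\tO(\eps^{-2/3})$ matrix-vector products suffice \cite{KOS}, and deterministic methods need a power of $1/\eps$ of them \cite{KS}. Our protocol removes the power of $1/\eps$ from the term linear in $d$, for every constraint set. It forms only polylogarithmically many full gradients.

We use several existing ideas.
\begin{enumerate}
\item Replacing a path-following step by a random approximation made from about $\sqrt n$ numbers is due to Cohen, Lee and Song \cite{CLS}; see \cite{SY} for a sketched version. These papers concern the running time of linear programming, and their analysis treats the logarithmic barrier coordinate by coordinate. Our main technical task is to do without such a structure.
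\item The Gaussian gradient estimator is standard \cite{NS}. For unconstrained problems with Euclidean regularization, one can sketch the data and recover a solution through the dual \cite{Zhang}.
\item Our path is defined by the entropic barrier \cite{BE}, whose regularity was linked to isoperimetry in \cite{LLV}. Random exponential tilts are the basis of Eldan's stochastic localization \cite{Eldan}. Bisection on the risk level is used for UBSR in \cite{RP}.
\item The convex lower bound is an information argument of the kind used in distributed mean estimation \cite{BGMNW}. The non-convex lower bound is a reduction from set disjointness \cite{KaS,Raz}.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the problem and states the dichotomy. Section~\ref{sec:est} reduces it to finitely many scenarios. Section~\ref{sec:opt} develops the protocol for convex losses, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conc} concludes.

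\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, and $\Delta_d$ for the probability simplex in $\R^d$. A probability measure is isotropic if it has mean zero and identity covariance. A convex body is a compact convex set with non-empty interior. The letter $C$ denotes an absolute constant that may change between occurrences. In bounds for a fixed UBSR, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the parameters $l,\lambda,R$ defined below, and $\tO(\cdot)$ also hides a fixed power of $\log(d/\eps)$.

\section{UBSR in the Federated Setting}\label{sec:model}

Throughout, $l:\R\to\R$ is non-decreasing and $\inf l<\lambda<\sup l$. Random variables represent losses, so our $X$ is the $-X$ of \cite{GPB}.

\begin{definition}
The UBSR of a bounded random variable $X$ is
\[
\SR(X)=\inf\{t\in\R:\E\,l(X-t)\le\lambda\}.
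\]
\end{definition}

This functional is monotone and satisfies $\SR(X+a)=\SR(X)+a$. Hence it is $1$-Lipschitz in the supremum norm. It is convex when $l$ is convex \cite{FS}.

\subsection{The communication model}

Client $i\in\{1,\dots,m\}$ holds a distribution $P_i$ on $[-R,R]^d$, such as the empirical distribution of its records. The vector of asset losses is $\xi\sim\frac1m\sum_iP_i$. A non-empty closed convex set $\Theta\subseteq\Delta_d$ is known to everyone. We put
\[
g(\theta,t)=\E\,l(\ip{\theta}{\xi}-t),\qquad \SR(\theta)=\SR(\ip{\theta}{\xi}).
\]
In a protocol, the clients exchange messages with a server that has no input. All parties have unlimited computation and may use shared and private randomness. At the end the server outputs $\hat\theta\in\Theta$. The cost is the worst-case total number of bits sent, in both directions.

\begin{definition}
$\CC(d,m,\eps)$ is the least $B$ such that every $\Theta$ admits a protocol of cost at most $B$ with the following guarantee: for all $P_1,\dots,P_m$, with probability at least $2/3$,
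\[
\SR(\hat\theta)\le\min_{\theta\in\Theta}\SR(\theta)+\eps .
\]
\end{definition}

\subsection{Characterization of the communication cost}

The following local version of the slope condition of \cite{GPB}, combined with a Lipschitz bound, is used only for the upper bound in the non-convex case.

\begin{assumption}\label{as:slope}
For every bounded interval there are $b_1,b_2>0$ such that $b_1(y-x)\le l(y)-l(x)\le b_2(y-x)$ for all $x<y$ in the interval.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $m,d\ge2$ and $0<\eps\le\eps_0$, where $\eps_0>0$ depends only on $l,\lambda,R$.
\begin{enumerate}
\item[(i)] Suppose $l$ is convex. For every $R>0$,
\[
\CC(d,m,\eps)=\tO\big(\min\{m,\eps^{-2}\}\,(d+\eps^{-8})\big).
\]
If $d\ge\eps^{-3}$, then $\CC(d,m,\eps)=\Omega(\min\{m,\eps^{-2}\}\,d)$.
\item[(ii)] Suppose $l$ is not convex. There is $R_0=R_0(l,\lambda)$ such that, for $R\ge R_0$ and $d\ge\eps^{-2}$,
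\[
\CC(d,m,\eps)=\Omega(d\eps^{-2}).
\]
Under Assumption~\ref{as:slope}, also $\CC(d,m,\eps)=\tO(d\eps^{-2})$.
\end{enumerate}
\end{theorem}

The four bounds are Propositions~\ref{prop:upper}, \ref{prop:lowconvex}, \ref{prop:lownon} and \ref{prop:pool}, respectively. A condition on $R$ is needed in (ii), since a small range of losses may see only a convex part of $l$.

Part (i) covers the mean, entropic risk, coherent expectiles and polynomial risk. The lower bound in (ii) covers VaR, for which $l(x)=\mathbf 1\{x>0\}$, and the S-shaped, tanh and ac-VaR losses in the experiments of \cite{GPB}. The last of these also satisfies Assumption~\ref{as:slope}. We do not claim a matching upper bound for VaR itself.

\section{Estimation of UBSR}\label{sec:est}

The clients can generate i.i.d.\ copies $\xi_1,\dots,\xi_M$ of $\xi$ without communicating. Shared randomness assigns each index $j$ to a uniformly random client, who draws $\xi_j$ from its own distribution. At most $\min\{m,M\}$ clients are involved. Let $\SR^M(\theta)$ be the UBSR of $\ip{\theta}{\xi}$ under the empirical distribution of this sample.

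\begin{lemma}\label{lem:sample}
Suppose $l$ is convex or satisfies Assumption~\ref{as:slope}, and let $0<\eps\le1$. For some $M=O(\eps^{-2}\log d)$, with probability at least $9/10$,
\[
\sup_{\theta\in\Delta_d}|\SR^M(\theta)-\SR(\theta)|\le\eps .
\]
\end{lemma}

\begin{proof}
Choose $x_-<x_+$ with $l(x_-)<\lambda<l(x_+)$. Then $t_\theta=\SR(\theta)$ lies in $[-R-x_+,R-x_-]$, and $g(\theta,t_\theta)=\lambda$ by continuity. There is $b>0$, depending only on $l,\lambda,R$, such that
\begin{equation}\label{eq:slope}
g(\theta,t_\theta+\eps)\le\lambda-b\eps,\qquad g(\theta,t_\theta-\eps)\ge\lambda+b\eps .
\end{equation}
Under Assumption~\ref{as:slope} this is immediate. If $l$ is convex, then $g(\theta,\cdot)$ is convex and $g(\theta,R-x_-+1)\le l(x_-)$. This gives the first inequality with $b=(\lambda-l(x_-))/(2R+x_+-x_-+1)$, and the second follows from the first by convexity.

In both cases $l$ is locally Lipschitz. Let $g^M$ be the empirical version of $g$. Symmetrization and the contraction inequality \cite{LT} give $\E\sup|g^M-g|=O(\sqrt{\log d/M})$, where the supremum is over $\theta\in\Delta_d$ and $t\in[-R-x_+-1,R-x_-+1]$. For a suitable $M$, this supremum is less than $b\eps$ with probability at least $9/10$. Now apply \eqref{eq:slope}.
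\end{proof}

\begin{proposition}\label{prop:pool}
If $l$ is convex or satisfies Assumption~\ref{as:slope}, then $\CC(d,m,\eps)=\tO(d\eps^{-2})$.
\end{proposition}

\begin{proof}
The clients upload the sample, with each entry rounded to within $\eps$. The server minimizes the UBSR of the rounded sample. By Lemma~\ref{lem:sample}, the result is $4\eps$-optimal with probability at least $9/10$. Rescale $\eps$.
\end{proof}

\section{UBSR Optimization}\label{sec:opt}

Let $\Xi$ be the matrix with rows $\xi_j^T$. To reach a risk level $\tau$, we need a pair $(\theta,z)$ such that $\theta\in\Theta$, the vector $z$ has risk at most $\tau$, and $\Xi\theta-z=0$. When $l$ is convex, the first two conditions define a convex set known to everyone. Only the linear equations are private. This leads to the following problem.

Let $1\le k\le n\le N$ with $n\ge2$, where $N$ exceeds a sufficiently large absolute constant, and put $L=\log N$. We are given a convex body $K\subseteq B(0,N)$ in $\R^n$. An unknown matrix $A\in\R^{k\times n}$ has all its $k$ singular values in $[1,N]$. A \emph{query} is a pair $(y,v)\in\R^k\times\R^n$, and its answer is $y^TAv$ with an arbitrary error of at most $N^{-100}\norm y\norm v$. We call $x^\circ$ a \emph{deep point} if
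\[
Ax^\circ=0\quad\text{and}\quad B(x^\circ,1/N)\subseteq K .
\]
Our goal is to find $x\in K$ with $\norm{Ax}\le1/N$ whenever a deep point exists. In this section, all implied constants are absolute until Section~\ref{sec:convexcase}.

The method maintains an exponential tilt of the uniform measure on $K$ and steers its mean towards $\ker A$. Each update of the tilt is compressed to roughly $\sqrt n$ numbers. In the natural local norm, the compression error is then roughly $n^{1/4}$ times as large as the intended step, so self-concordance does not control it. We show that this error nevertheless has almost no effect on the $k$ directions that $A$ sees.

\subsection{Random tilts of log-concave measures}

Marginals, exponential tilts and restrictions to convex sets preserve log-concavity. We also use three published results.

\begin{enumerate}
\item[(F1)] \cite{Klartag} Every log-concave probability measure $\mu$ on $\R^n$, $n\ge2$, satisfies
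\[
\Var_\mu f\le C\log n\,\norm{\Cov\mu}\int\norm{\nabla f}^2d\mu
\]
for locally Lipschitz $f$. By \cite{GM}, if $\mu$ is isotropic and $f$ is $1$-Lipschitz, then $\mu(|f-\int fd\mu|>u)\le C\exp(-u/(C\sqrt{\log n}))$.
\item[(F2)] \cite{LV} A real log-concave variable $Y$ with mean $0$ and variance $1$ has $\Pr(|Y|>u)\le e^{1-u}$, $\Pr(Y\ge0)\ge1/e$, and density at most $1$. In particular, the support of an isotropic log-concave measure contains $B(0,1/e)$.
\item[(F3)] \cite{Nelson} For $p\ge2$, the Ornstein--Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ of the standard Gaussian measure.
\end{enumerate}

\begin{lemma}\label{lem:tilt}
Let $\mu$ be isotropic and log-concave on $\R^n$ with bounded support. Let $Q\in\R^{k\times n}$ satisfy $QQ^T=I$, and put $Y=Qx$. Let $0\le\eta\le L^{-6}/(\sqrt n+k^2)$, let $h=\sqrt\eta\,G$ with $G\sim N(0,I_n)$, and let $\mu_h\propto e^{\ip hx}\mu$. With probability at least $1-N^{-4}$,
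\[
\log\int e^{\ip hx}d\mu\le\frac{\eta n}2+1,\qquad
\norm{\E_{\mu_h}Y}\le\frac CL,\qquad
\norm{\Cov_{\mu_h}Y-I}\le\frac CL .
\]
\end{lemma}

\begin{proof}
Put $r=L^2\sqrt n$ and $B=B(0,r)$, so that $\eta r\le L^{-4}$. Since $\int\norm x^2d\mu=n$, (F1) gives
\begin{equation}\label{eq:shell}
\mu\big(\,|\norm x-\sqrt n|>u\big)\le Ce^{-u/(C\sqrt L)} .
\end{equation}
In particular, $\mu(B^c)\le N^{-20}$. The conditional measure $\nu=\mu(\cdot\mid B)$ is log-concave and at most $2\mu$. Hence its Poincar\'e constant is at most $CL$. Define
\[
\sigma=e^{\ip hx-\eta n/2}\mu,\qquad w(x)=e^{\eta(\norm x^2-n)/2},\qquad
F_f=\int f(x)\,e^{\ip hx-\eta\norm x^2/2}d\nu(x).
\]
Then $\int_Bf\,d\sigma=\mu(B)F_{fw}$.

\emph{Step 1. (Concentration of $F_f$.)}
Let $p=L$ and $\zeta=(p-1)\eta$, so that $\zeta r\le L^{-3}$. As a function of $G$, $F_f$ is the image under the operator in (F3) of the same expression with $\zeta$ in place of $\eta$. Therefore
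\[
\Big(\E\Big|F_f-\int fd\nu\Big|^p\Big)^{2/p}\le V(f):=\iint f(x)f(x')\big(e^{\zeta\ip x{x'}}-1\big)\,d\nu(x)\,d\nu(x').
\]
By Markov's inequality, $|F_f-\int fd\nu|\le e^8\sqrt{V(f)}$ with probability at least $1-N^{-8}$.

For $f=1$, (F2) gives $V(1)\le C\zeta r\le CL^{-3}$. Next, let $\int fd\nu=0$ and put $U(x)=\int f(x')e^{\zeta\ip x{x'}}d\nu(x')$. For $x\in B$ and a unit vector $v$, Cauchy--Schwarz and (F2) give
\[
|\ip v{\nabla U(x)}|\le\zeta\norm f_{L^2(\nu)}\Big(\int\ip v{x'}^2e^{2\zeta\ip x{x'}}d\nu(x')\Big)^{1/2}\le C\zeta\norm f_{L^2(\nu)} .
\]
The Poincar\'e inequality now yields
\[
V(f)=\Cov_\nu(f,U)\le C\sqrt L\,\zeta\,\norm f_{L^2(\nu)}^2\le\frac{C\norm f^2_{L^2(\nu)}}{k^2L^2}.
\]
Thus each of the following holds with probability at least $1-N^{-8}$:
\begin{equation}\label{eq:conc}
|F_1-1|\le\frac CL,\qquad |F_f|\le\frac{C\norm f_{L^2(\nu)}}{kL}\quad\text{for any fixed centered }f .
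\end{equation}

\emph{Step 2. (The contribution of $B$.)}
On $B$ we have $|\log w|\le L^{-4}|\norm x-\sqrt n|$. By \eqref{eq:shell}, $\norm{w-1}_{L^4(\nu)}\le C/L$. It follows that $\int wd\nu=1+O(1/L)$. Also, $|\int\varphi w\,d\nu|\le C/L$ whenever $\int\varphi\,d\mu=0$ and $\norm\varphi_{L^2(\mu)}\le C$. Take $\varphi=\ip vY$ and $\varphi=\ip vY^2-1$ for arbitrary unit vectors $v$. We obtain
\begin{equation}\label{eq:det}
\Big\|\int Yw\,d\nu\Big\|\le\frac CL,\qquad \Big\|\int(YY^T-I)w\,d\nu\Big\|\le\frac CL .
\end{equation}
Now let $\varphi$ range over $1$, the entries of $Y$ and the entries of $YY^T-I$. There are at most $3N^2$ such functions. Write $\varphi w=a_\varphi+f_\varphi$ with $a_\varphi=\int\varphi w\,d\nu$. Then $\norm{f_\varphi}_{L^2(\nu)}\le C$ by H\"older's inequality and (F2), and
\[
F_{\varphi w}=a_\varphi F_1+F_{f_\varphi}.
\]
Bound the first terms by \eqref{eq:det}. Bound the second terms entrywise by \eqref{eq:conc}, and pass to the Euclidean or Frobenius norm, which costs a factor of at most $k$. With probability at least $1-4N^{-6}$, we get
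\begin{equation}\label{eq:inside}
|\sigma(B)-1|+\Big\|\int_BY\,d\sigma\Big\|+\Big\|\int_B(YY^T-I)\,d\sigma\Big\|\le\frac CL .
\end{equation}

\emph{Step 3. (The contribution of $B^c$.)}
Let $S=\{r<\norm x\le7r\}$. By \eqref{eq:shell} and $\eta r^2\le rL^{-4}$,
\[
\E\,\sigma(S)=\int_Sw\,d\mu\le Ce^{25\eta r^2-r/(C\sqrt L)}\le N^{-20}.
\]
Hence $\sigma(S)\le N^{-15}$ with probability at least $1-N^{-5}$. Assume this and \eqref{eq:inside}. For $j\ge1$, let $S_j=\{3\cdot2^jr<\norm x\le6\cdot2^jr\}$. Then
\[
(1-2^{-j})B+2^{-j}S_j\subseteq S .
\]
Since $\sigma$ is log-concave and $\sigma(B)\ge1/2$, we get $\sigma(S_j)\le(2N^{-15})^{2^j}$. The sets $S,S_1,S_2,\dots$ cover $B^c$, so $\int_{B^c}(1+\norm x^2)d\sigma\le N^{-10}$. Combining this with \eqref{eq:inside} and normalizing $\sigma$ proves the lemma.
\end{proof}

\subsection{Compressed gradient estimation}

For $c\in\R^n$, consider the probability measure with density proportional to $e^{\ip cx}$ on $K$. Let $\bar x(c)$ and $\Sigma(c)$ be its mean and covariance. These require no queries. Put $H(c)=A\Sigma(c)A^T$. Given a deep point $x^\circ$, define the potential
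\[
\Phi(c)=\log\Big(\frac1{\vol K}\int_Ke^{\ip c{x-x^\circ}}dx\Big)+n\log(2N^2).
\]
Then $\Phi(0)\le3nL$. Lemma~\ref{lem:apriori} in the appendix shows that
\begin{equation}\label{eq:apriori}
\Phi(c)\ge\frac{\norm c}{2N}\ \text{ for all }c,\qquad
N^{-14}I\preceq\Sigma(c),\,H(c)\preceq N^4I\ \text{ if }\norm c\le N^4 .
\end{equation}

The ideal update would be $c+A^Ty$ for a suitable $y$, which takes $n$ queries. Instead, let $s=\lceil L^6(\sqrt n+k^2)\rceil$, draw independent $G_1,\dots,G_s\sim N(0,I_n)$, and use $s$ queries to form
\begin{equation}\label{eq:sketch}
c_+=c+\Sigma(c)^{-1/2}\,\frac1s\sum_{i=1}^s\big(y^TA\,\Sigma(c)^{1/2}G_i\big)\,G_i .
\end{equation}

\begin{lemma}\label{lem:step}
There is an absolute constant $\delta_0\in(0,1/2]$ with the following property. Suppose a deep point exists and $\norm c\le N^4$. Write $H=H(c)$ and $u=H^{1/2}y$, and suppose $0<\norm u\le\delta_0$ and $y^TA\bar x(c)\le0$. Then there are an event $\mathcal E$ of probability at least $1-N^{-3}$ and a random variable $Z$ with $\E[Z\mathbf 1_{\mathcal E}]=0$ such that, on $\mathcal E$,
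\begin{enumerate}
\item[(a)] $\norm{H^{-1/2}A(\bar x(c_+)-\bar x(c))-u}\le C(\norm u^2+1/L)$;
\item[(b)] $H(c_+)\succeq H/2$;
\item[(c)] $\Phi(c_+)\le\Phi(c)+\frac12\,y^TA\bar x(c)+4\sqrt n+Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose that the answers are exact. Write $\Sigma=\Sigma(c)$ and $\bar x=\bar x(c)$. Let $\mu$ be the law of $\Sigma^{-1/2}(x-\bar x)$ under the tilt $c$. It is isotropic and log-concave. Put
\[
Q=H^{-1/2}A\Sigma^{1/2},\qquad v=\Sigma^{1/2}A^Ty=Q^Tu .
\]
Then $QQ^T=I$ and $\norm v=\norm u$. The variable $Y$ of Lemma~\ref{lem:tilt} is $H^{-1/2}A(x-\bar x)$ in the original coordinates. Passing from $c$ to $c_+$ tilts $\mu$ by $\hat v=\frac1s\sum_i\ip v{G_i}G_i$.

Decompose each $G_i$ along $v$ and $v^\perp$. This gives
\[
\hat v=\frac{\chi^2}s\,v+\sqrt\eta\,W,\qquad \eta=\frac{\chi^2\norm u^2}{s^2},
\]
where $\chi^2$ is chi-squared with $s$ degrees of freedom and $W$ is an independent standard Gaussian vector in $v^\perp$. Let $\gamma\sim N(0,1)$ be independent of everything else, and put $G=W+\gamma v/\norm v$. Then $G\sim N(0,I_n)$ is independent of $\chi$, and
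\[
\hat v=\sqrt\eta\,G+\kappa\,Q^Tu,\qquad \kappa=\frac{\chi^2-\chi\gamma}s .
\]
With probability at least $1-N^{-4}$, both $\chi^2/s$ and $\kappa$ are $1+O(1/L)$, and then $\eta\le1/s$. Condition on $\chi$ and apply Lemma~\ref{lem:tilt} to the tilt $\sqrt\eta\,G$. The remaining tilt is by $\kappa\ip uY$. Lemma~\ref{lem:small} in the appendix applies to it, because that lemma holds for all small tilts simultaneously. For $\delta_0$ small enough, we obtain with probability at least $1-2N^{-4}$ that
\begin{equation}\label{eq:good}
\text{(a) holds},\qquad H(c_+)\succeq\tfrac34H,\qquad \tfrac12\le\frac{\chi^2}s\le2,\qquad \log\int e^{\ip{\hat v}{\cdot}}d\mu\le\sqrt n+2 .
\end{equation}

Let $\mathcal E_0$ be the event that \eqref{eq:good} holds and that $\norm{G_i}\le N$ for all $i$. It depends only on the $G_i$. Negating the $v^\perp$ components of all the $G_i$ preserves their law, fixes $\chi$ and negates $W$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with its image under this map. Then $\Pr(\mathcal E)\ge1-N^{-3}$. Since $Ax^\circ=0$,
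\[
\Phi(c_+)-\Phi(c)=\log\int e^{\ip{\hat v}{\cdot}}d\mu+\frac{\chi^2}s\,y^TA\bar x+Z,\qquad
Z=\sqrt\eta\,\ip{\Sigma^{-1/2}W}{\bar x-x^\circ}.
\]
The variable $Z$ is odd under the map and $\mathcal E$ is invariant, so $\E[Z\mathbf 1_{\mathcal E}]=0$. This proves (c) with $\sqrt n+2$ in place of $4\sqrt n$.

Finally, on $\mathcal E$ the errors in the answers move $c_+$ by at most $N^{-3}$, by \eqref{eq:apriori}. This multiplies the tilted density by $1+O(N^{-2})$ and changes $\Phi$ by at most $2N^{-2}$. Hence (a), (b) and (c) hold with inexact answers.
\end{proof}

\subsection{A path-following algorithm}

Algorithm~\ref{alg:path} shrinks a target $z_t\in\R^k$ towards zero and keeps $A\bar x(c_t)$ close to it. Here $\delta\le\min\{\delta_0/2,1/20\}$ is a sufficiently small absolute constant. A product $Av$ takes $k$ queries, and a product $A^Ty$ takes $n$ queries. The latter is formed only in the final correction. The algorithm reports failure if some $\hat H$ is singular.

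\begin{algorithm}[ht]
\caption{Compressed path following}\label{alg:path}
\begin{algorithmic}[1]
\REQUIRE the body $K$ and query access to $A$; $T=\lceil\sqrt nL^2\rceil$, $q=\lceil kL^3\rceil$
\STATE $c_0\leftarrow0$, \ $z_0\leftarrow A\bar x(0)$
\FOR{$t=0,\dots,T-1$}
\STATE $w_i\leftarrow A\Sigma(c_t)^{1/2}G_i'$ for fresh $G_1',\dots,G_q'\sim N(0,I_n)$
\STATE $\hat H\leftarrow\frac1q\sum_iw_iw_i^T$, \ $\hat a_t\leftarrow\norm{\hat H^{-1/2}z_t}$
\IF{$\hat a_t\le\delta$}
\STATE $x\leftarrow\bar x(c_t)$; repeat $\lceil6L\rceil$ times: $x\leftarrow x-\Sigma(c_t)A^T\hat H^{-1}Ax$
\RETURN $x$
\ENDIF
\STATE $z_{t+1}\leftarrow(1-\delta/\hat a_t)z_t$, \ $y_t\leftarrow\hat H^{-1}(z_{t+1}-A\bar x(c_t))$
\STATE compute $c_{t+1}$ from $(c_t,y_t)$ by \eqref{eq:sketch}
\ENDFOR
\RETURN failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
There is a randomized algorithm that makes $O(L^9(n+k^2\sqrt n))$ queries and either reports failure or returns $x\in K$ with $\norm{Ax}\le1/N$. If a deep point exists, it fails with probability at most $1/N$.
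\end{theorem}

\begin{proof}
One run of Algorithm~\ref{alg:path} makes $O(T(s+kq)+Ln)=O(L^8(n+k^2\sqrt n))$ queries. We accept its output $x$ only if $x\in K$ and the measured value of $\norm{Ax}$ is at most $1/(2N)$. It suffices to show that a run is accepted with probability at least $1/2$ when a deep point exists, since we can then make $O(L)$ independent runs.

Write $H_t=H(c_t)$, $\bar x_t=\bar x(c_t)$, $\norm z_t=\norm{H_t^{-1/2}z}$ and $a_t=\norm{z_t}_t$. Call iteration $t$ \emph{regular} if all of the following hold: $\norm{c_t}\le N^4$; $\norm{H_t^{-1/2}\hat HH_t^{-1/2}-I}\le C/L$; and, if an update is made, the event $\mathcal E$ of Lemma~\ref{lem:step} occurs.

Given the first condition, the second fails with probability at most $N^{-3}$. Indeed, the sample covariance of $q$ standard Gaussian vectors in $\R^k$ is within $C\sqrt{(k+L)/q}$ of $I$ except with probability $N^{-4}$ \cite[Section 4.6]{Ver}. By \eqref{eq:apriori}, the errors in the answers contribute $O(1/N)$ to this estimate and to the local norms below. We absorb them in the $O(1/L)$ terms.

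\emph{Step 1. (Tracking.)}
We claim that, as long as the earlier iterations are regular,
\begin{equation}\label{eq:inv}
\norm{A\bar x_t-z_t}_t\le\delta/4 .
\end{equation}
This holds at $t=0$. Suppose it holds at $t$, the first two regularity conditions hold, and an update is made. Then $a_t\ge0.9\delta$. Put $\omega=H_t^{-1/2}z_t/a_t$, a unit vector. The vector $u_t=H_t^{1/2}y_t$ satisfies
\[
\norm{u_t-H_t^{-1/2}(z_{t+1}-A\bar x_t)}\le C/L,\qquad \norm{u_t+\delta\omega}\le\delta/4+C/L\le0.3\delta .
\]
Hence $0<\norm{u_t}\le1.3\delta$, and
\begin{equation}\label{eq:gain}
y_t^TA\bar x_t=\ip{u_t}{a_t\omega+H_t^{-1/2}(A\bar x_t-z_t)}\le-0.7\,\delta a_t+\frac{1.3\,\delta^2}4\le-\frac{\delta a_t}3 .
\end{equation}
So Lemma~\ref{lem:step} applies. On $\mathcal E$, parts (a) and (b) give $\norm{A\bar x_{t+1}-z_{t+1}}_{t+1}\le C(\delta^2+1/L)$. This is at most $\delta/4$ if we first choose $\delta$ small and then $N$ large. The claim follows.

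\emph{Step 2. (The potential.)}
Let $I_t$ be the indicator that iterations $0,\dots,t-1$ are all regular and all make an update. By Lemma~\ref{lem:step}(c), \eqref{eq:gain} and $\Phi\ge0$,
\[
\E\big[I_{t+1}\big(\Phi(c_{t+1})+\delta a_t/6\big)\big]\le\E[I_t\Phi(c_t)]+4\sqrt n .
\]
Summing, we obtain for every $t\le T$
\begin{equation}\label{eq:budget}
\E[I_t\Phi(c_t)]+\frac\delta6\,\E\Big[I_t\sum_{j<t}a_j\Big]\le3nL+4T\sqrt n\le CnL^2 .
\end{equation}
If $\norm{c_t}>N^4$, then $\Phi(c_t)\ge N^3/2$ by \eqref{eq:apriori}. By Markov's inequality, the probability that an irregular iteration ever occurs is at most $T(CnL^2+2)N^{-3}\le1/4$.

\emph{Step 3. (Termination.)}
Suppose $I_T=1$. Then $\norm{z_0}\le2N^2$, and $\norm{z_{T-1}}\ge0.9\delta N^{-7}$ by \eqref{eq:apriori}. Since $z_{T-1}=z_0\prod_{t<T-1}(1-\delta/\hat a_t)$, we have $\sum_{t<T-1}\delta/\hat a_t\le10L$. Also $\hat a_t\le2a_t$. By Cauchy--Schwarz,
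\[
\sum_{t<T}a_t\ge\frac{\delta(T-1)^2}{20L}\ge\frac{nL^3}C .
\]
Comparison with \eqref{eq:budget} shows that $\Pr(I_T=1)\le C/L\le1/4$. Thus, with probability at least $1/2$, all iterations are regular and the algorithm reaches the final correction at some $t<T$.

\emph{Step 4. (The final correction.)}
At this point $\norm{A\bar x_t}_t\le1.4\delta$, by \eqref{eq:inv}. Each repetition multiplies $Ax$ by $I-H_t\hat H^{-1}$, so it at least halves $\norm{Ax}_t$. It moves $\Sigma(c_t)^{-1/2}x$ by at most $2\norm{Ax}_t$. The errors in the answers add at most $N^{-10}$ to either quantity per repetition. Hence the output satisfies
\[
\norm{\Sigma(c_t)^{-1/2}(x-\bar x_t)}\le6\delta<1/e,
\]
and $x\in K$ by (F2). Finally, $\norm{Ax}\le N^2\norm{Ax}_t\le N^{-2}$, so $x$ is accepted.
\end{proof}

\subsection{Risk minimization in the offline setting}

We now turn queries into messages. The next theorem applies to every convex risk measure on $M$ scenarios, including convex UBSR, CVaR and the worst-case loss.

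\begin{theorem}\label{thm:offline}
Let $R\ge1$ and $0<\eps<1$. Suppose that all parties know a non-empty compact convex set $\Theta\subseteq B(0,R)$ in $\R^d$, a convex $R$-Lipschitz function $\psi$ on $\Theta$, and a convex function $\rho$ on $\R^M$ that is $1$-Lipschitz in the supremum norm. Each of $M$ scenarios $(\xi_j,b_j)$, with $\norm{\xi_j},|b_j|\le R$, is held by one of $m\le M$ clients, and the assignment is public. There is a protocol that uses
\[
m\big(d+M^2\sqrt{d+M}\big)\,\mathrm{polylog}(2dMR/\eps)\le m\,(d+M^4)\,\mathrm{polylog}(2dMR/\eps)
\]
bits, after which all parties know a point of $\Theta$ that is, with probability at least $1-\eps$, an $\eps$-minimizer of $\rho(b+\Xi\theta)+\psi(\theta)$.
\end{theorem}

\begin{proof}
We may assume that $\Theta$ is not a single point. By John's theorem, $\Theta=\theta_0+J\Theta'$, where $J$ is an injective linear map on $\R^{d'}$, $d'\le d$, and $B(0,1)\subseteq\Theta'\subseteq B(0,d)$. Note that $\norm J\le R$. The clients publish a vector $\hat b$ with $\norm{\hat b-b-\Xi\theta_0}_\infty\le\eps$. For $\tau\in\R$, define
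\[
K_\tau=\big\{(w,z):w\in\Theta',\ \norm z_\infty\le2R^2+1,\ \rho(\hat b+z)+\psi(\theta_0+Jw)\le\tau\big\},\qquad A=[\,\Xi J,\ -I\,].
\]
The set $K_\tau$ is public and convex, and $AA^T\succeq I$. Take $n=d'+M$ and $k=M$, and let $N$ be a large fixed power of $2dMR/\eps$.

All parties run the algorithm of Theorem~\ref{thm:core} on $K_\tau$ with shared randomness. They report failure at once if $K_\tau$ has empty interior. After normalizing a query to unit vectors, its value is a public term plus a sum of terms that the individual clients can compute. Each client sends its term to within $N^{-100}/m$, and the server sends back the sum. So a query costs $O(m\log N)$ bits, and all parties remain in the same state.

Let $v_*$ be the optimal value, attained at $\theta_0+Jw_*$. Put $\beta=\eps/(8R^2)$, $w^\circ=(1-\beta)w_*$ and $z^\circ=\Xi Jw^\circ$. Then $B(w^\circ,\beta)\subseteq\Theta'$. On the ball of radius $\beta$ around $(w^\circ,z^\circ)$,
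\[
\rho(\hat b+z)+\psi(\theta_0+Jw)\le v_*+\eps+5R^2\beta\le v_*+2\eps .
\]
So a deep point exists whenever $\tau\ge v_*+2\eps$. Conversely, any returned pair $(w,z)$ gives a point $\theta_0+Jw\in\Theta$ of objective value at most $\tau+2\eps$.

Let $\tau_0=\rho(\hat b)+\psi(\theta_0)$. The value at $\theta_0$ is at most $\tau_0+\eps$, and $v_*\ge\tau_0-5R^2$. Bisect the interval $[\tau_0-5R^2,\tau_0]$ down to length $\eps$. Lower the upper end after each success and raise the lower end after each failure. Except with probability $O(L/N)\le\eps$, the lower end stays below $v_*+2\eps$. The last point found, or $\theta_0$ if there is none, is then $5\eps$-optimal. Rescale $\eps$.
\end{proof}

The general model of \cite{GPB} has losses that are smooth in $\theta$. In the convex case, these can be handled by the accelerated linearization scheme of \cite{Tseng}; see also \cite{LZ}.

\begin{corollary}\label{cor:smooth}
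In the setting of Theorem~\ref{thm:offline}, let $\rho$ be a convex, monotone and cash-invariant risk measure, and let $\Theta$ have diameter $D$. Suppose that scenario $j$ is a convex function $f_j$ with $\Gamma$-Lipschitz gradient, and that $|f_j|,\norm{\nabla f_j},\Gamma\le R$ on $\Theta$. Then $f(\theta)=\rho(f_1(\theta),\dots,f_M(\theta))$ can be minimized to accuracy $\eps$, with probability at least $1-\eps$, using
\[
\big(1+\sqrt{\Gamma D^2/\eps}\,\big)\,m\,(d+M^4)\,\mathrm{polylog}(2dMR/\eps)\quad\text{bits.}
\]
\end{corollary}

\begin{proof}
Let $f_u$ be obtained from $f$ by linearizing every $f_j$ at $u$. It is convex, and $f_u\le f\le f_u+\frac\Gamma2\norm{\cdot-u}^2$. Start from $\theta_0=v_0\in\Theta$ and $\alpha_0=1$. Define $\alpha_t\in(0,1)$ by $(1-\alpha_t)/\alpha_t^2=1/\alpha_{t-1}^2$, so that $\alpha_t\le2/(t+2)$. At step $t$, put $u=(1-\alpha_t)\theta_t+\alpha_tv_t$. Use Theorem~\ref{thm:offline}, with $2R^2$ in place of $R$, to find an $\eps'$-minimizer $v_{t+1}$ of
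\[
\Psi(v)=f_u(v)+\tfrac{\alpha_t\Gamma}2\norm{v-v_t}^2 ,
\]
where $\eps'=\vartheta\eps/2$ and $\vartheta=\eps/(4R^3)$. Put $\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_tv_{t+1}$.

Let $\theta_*$ minimize $f$. Compare $v_{t+1}$ with $(1-\vartheta)v_{t+1}+\vartheta\theta_*$ and use the strong convexity of $\Psi$. This gives
\[
\Psi(v_{t+1})\le\Psi(\theta_*)-\tfrac{\alpha_t\Gamma}2\norm{\theta_*-v_{t+1}}^2+\eps .
\]
Also, $f(\theta_{t+1})\le(1-\alpha_t)f(\theta_t)+\alpha_t\Psi(v_{t+1})$. Therefore $e_t=f(\theta_t)-f(\theta_*)-\eps$ satisfies
\[
e_{t+1}\le(1-\alpha_t)e_t+\tfrac{\alpha_t^2\Gamma}2\big(\norm{\theta_*-v_t}^2-\norm{\theta_*-v_{t+1}}^2\big).
\]
Dividing by $\alpha_t^2$ and summing gives $e_{t+1}\le2\Gamma D^2/(t+2)^2$. Hence at most $1+\sqrt{2\Gamma D^2/\eps}$ steps give accuracy $2\eps$. Each step fails with probability at most $\eps'$, for a total of at most $\eps$. Rescale $\eps$.
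\end{proof}

\subsection{The convex case}\label{sec:convexcase}

\begin{proposition}\label{prop:upper}
If $l$ is convex, then $\CC(d,m,\eps)=\tO(\min\{m,\eps^{-2}\}(d+\eps^{-8}))$.
\end{proposition}

\begin{proof}
Draw $M=O(\eps^{-2}\log d)$ scenarios as in Section~\ref{sec:est}. The at most $\min\{m,M\}$ clients who hold them run the protocol of Theorem~\ref{thm:offline}, with $b=0$, $\psi=0$, norm bound $1+R\sqrt d$, and $\rho$ the UBSR under the uniform distribution on $M$ points. For $\eps\le1/10$, Lemma~\ref{lem:sample} shows that the output is $3\eps$-optimal with probability at least $4/5$. Rescale $\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

For odd $q$ and independent uniform signs $u_1,\dots,u_q$, put $\beta_q=\E|u_1+\dots+u_q|/q$. H\"older's inequality with the fourth moment gives $\beta_q\ge1/\sqrt{3q}$. By symmetry,
\begin{equation}\label{eq:maj}
\E\Big[u_i\,\sgn\Big(\sum_{i'}\alpha_{i'}u_{i'}\Big)\Big]=\alpha_i\beta_q\qquad\text{for every }\alpha\in\{\pm1\}^q .
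\end{equation}
In both proofs we merge clients into groups that share an input, and we let every party see the whole transcript. A protocol in our model is also a protocol of the same cost in this one.

\subsection{The convex case}

\begin{proposition}\label{prop:lowconvex}
Let $l$ be convex and $R>0$. If $\eps$ is small enough and $d\ge\eps^{-3}$, then $\CC(d,m,\eps)=\Omega(d\min\{m,\eps^{-2}\})$.
\end{proposition}

\begin{proof}
Let $x_\lambda$ be the unique solution of $l(x)=\lambda$. Jensen's inequality and monotonicity give
\begin{equation}\label{eq:sandwich}
\E X-x_\lambda\le\SR(X)\le\operatorname{ess\,sup}X-x_\lambda .
\end{equation}
Let $q$ be the largest odd integer not exceeding $\min\{m,R^2/(48\eps^2)\}$. Put $\beta=\beta_q\ge4\eps/R$ and $n=\lfloor d/2\rfloor$. Split the clients into $q$ groups whose shares $w_i$ of the population are at most $2/q$.

Let $X_1,\dots,X_q$ be independent and uniform on $\{\pm1\}^n$. Group $i$ holds the point mass at $R(X_i,-X_i)$. Let $\Theta$ consist of the portfolios $(\mathbf 1+x,\mathbf 1-x)/(2n)$ with $x\in[-1,1]^n$. A leftover asset, if any, has weight and loss zero. The loss of $x$ in group $i$ is $R\ip x{X_i}/n$.

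Take $x^*_j=-\sgn(\sum_iX_{ij})$. By \eqref{eq:maj} and Hoeffding's inequality, $\ip{x^*}{X_i}/n\le-3\beta/4$ for all $i$, except with probability $qe^{-n/(96q)}\le1/6$. By \eqref{eq:sandwich}, the output $\hat x$ of a correct protocol therefore satisfies, with probability at least $1/2$,
\[
Z:=\frac1n\sum_j\hat x_jS_j\le-\frac\beta2,\qquad\text{where }S_j=\sum_iw_iX_{ij}.
\]
Let each group also announce $\ip{\hat x}{X_i}/n$ to within $\beta/8$. Replace $\hat x$ by $0$ if the resulting estimate of $Z$ exceeds $-\beta/4$. The cost rises from $B$ to $B'=B+O(q\log2q)$. Now $Z\le0$ always, and $\E Z\le-\beta/4$. Fix the protocol's randomness so that this inequality still holds.

Let $\Pi$ be the transcript and put $\mu_{ij}=\E[X_{ij}\mid\Pi]$. The inputs that produce a given transcript form a product set, so $X_1,\dots,X_q$ are independent given $\Pi$. Hence
\[
\E\big(\E[S_j\mid\Pi]\big)^2=\Var S_j-\E\Var(S_j\mid\Pi)=\sum_iw_i^2\,\E\mu_{ij}^2 .
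\]
By Pinsker's inequality and the independence of the entries,
\[
\sum_{i,j}\E\mu_{ij}^2\le2\sum_{i,j}I(X_{ij};\Pi)\le2I(X;\Pi)\le2B'.
\]
Since $\hat x$ is a function of $\Pi$ and $|\hat x_j|\le1$,
\[
\frac{\beta^2}{16}\le(\E Z)^2\le\frac1n\sum_j\E\big(\E[S_j\mid\Pi]\big)^2\le\frac{8B'}{q^2n}.
\]
Thus $B'\ge qn/384$. As $n$ is much larger than $\log2q$, we conclude that $B=\Omega(qd)$.
\end{proof}

\subsection{The non-convex case}

We use the following theorem \cite{KaS,Raz}. If two parties hold subsets of an $n$-element set, then deciding whether the subsets intersect, with error at most $1/3$, takes $\Omega(n)$ bits even with shared randomness. We encode $\eps^{-2}$ elements per asset as correlations of order $\eps$. A concave piece of $l$ rewards the single pair of assets with the largest correlation.

\begin{proposition}\label{prop:lownon}
Let $l$ be non-convex. There is $R_0$ such that $\CC(d,m,\eps)=\Omega(d\eps^{-2})$ whenever $R\ge R_0$, $m\ge2$, $\eps$ is small enough and $d\ge\eps^{-2}$.
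\end{proposition}

\begin{proof}
\emph{Step 1. (A concave piece.)}
Let $U$ have a smooth, compactly supported density, and put $\tilde l(x)=\E\,l(x+U)$. This function is smooth and non-decreasing, and $\inf\tilde l<\lambda<\sup\tilde l$. We can choose $U$ so that $\tilde l$ is not convex. Otherwise, letting the support of $U$ shrink to $0$ would give convex functions converging to $l$ at its continuity points. They would then converge everywhere to a continuous convex function, which would equal the monotone function $l$ on a dense set, and hence everywhere.

Choose $x_0$ and $a>0$ with $\tilde l''<0$ on $[x_0-3a,x_0+3a]$. Since $\tilde l'\ge0$, we have $\tilde l'>0$ inside this interval. For $p\in(0,1)$ and a two-valued random variable $V$, define
\begin{align*}
g_0(t)&=\frac p4\big[2\tilde l(x_0-t)+\tilde l(x_0+2a-t)+\tilde l(x_0-2a-t)\big]+(1-p)\,\E\,\tilde l(V-t),\\
g_1(t)&=\frac p4\big[2\tilde l(x_0-t)-\tilde l(x_0+2a-t)-\tilde l(x_0-2a-t)\big].
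\end{align*}
Let $\tilde l$ be below $\lambda$ at one value of $V$ and above $\lambda$ at the other. For small $p$, we can choose the probabilities of these values so that $g_0(0)=\lambda$. There are then constants $\kappa_1,\kappa_2>0$ such that
\begin{equation}\label{eq:kappa}
g_1(t)\ge\kappa_1,\qquad \kappa_1\le-g_0'(t)\le\kappa_2\qquad\text{for }|t|\le a .
\end{equation}
All these choices depend only on $l$ and $\lambda$.

\emph{Step 2. (The instance.)}
Let $k\le d/2$ be odd. Divide the assets into two classes of sizes $k$ and $d-k$. Let $\Theta$ consist of the portfolios with weight $1/2$ in each class. Alice and Bob hold matrices $\alpha^A,\alpha^B\in\{\pm1\}^{k\times(d-k)}$, and must decide whether some entry is $+1$ in both. Each simulates $\lfloor m/2\rfloor$ clients.

A client with matrix $\alpha$ has the following distribution, in which all the random choices are independent. With probability $1-p$, every asset has loss $V+U$. With probability $p$, draw $u$ uniformly from $\{\pm1\}^k$ and put $v_j=\sgn(\sum_i\alpha_{ij}u_i)$. Asset $i$ of the first class then has loss $x_0+U+2au_i$, and asset $j$ of the second class has loss $x_0+U+2av_j$. If $m$ is odd, the last client uses uniform signs $v_j$ independent of $u$. All losses are bounded by some $R_0(l,\lambda)$.

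Let $\theta^{ij}$ be the vertex of $\Theta$ that holds assets $i$ and $j$. In the pooled distribution, the pair $(u_i,v_j)$ is symmetric. By \eqref{eq:maj}, its correlation is
\[
\varrho_{ij}=\beta\,\frac{\alpha^A_{ij}+\alpha^B_{ij}}2,\qquad \beta=\frac{2\lfloor m/2\rfloor}m\,\beta_k\ge\frac1{3\sqrt k}.
\]
The sum $u_i+v_j$ equals each of $\pm2$ with probability $(1+\varrho_{ij})/4$, and is zero otherwise. Hence
\begin{equation}\label{eq:vertex}
g(\theta^{ij},t)=g_0(t)-\varrho_{ij}\,g_1(t).
\end{equation}
For $|t|\le a$, the function $g(\cdot,t)$ is concave on $\Theta$. Indeed, after averaging over $U$, its non-constant part evaluates $\tilde l$ only on $[x_0-3a,x_0+3a]$. So its minimum is attained at a vertex.

\emph{Step 3. (The reduction.)}
Assume $3\eps\le a$. Choose $k$ of order $\eps^{-2}$, with a small enough constant that $k\le d/2$ and $\kappa_1\beta\ge3\kappa_2\eps$.

If the matrices have a common $+1$ at $(i,j)$, then \eqref{eq:kappa} and \eqref{eq:vertex} give $g(\theta^{ij},-3\eps)\le\lambda$. An $\eps$-optimal portfolio $\hat\theta$ then has $\SR(\hat\theta)\le-2\eps$, and so $g(\hat\theta,-\eps)\le\lambda$.

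If they have no common $+1$, then every $\varrho_{ij}\le0$. By concavity, every $\theta\in\Theta$ then satisfies
\[
g(\theta,-\eps)\ge g_0(-\eps)\ge\lambda+\kappa_1\eps .
\]

Alice and Bob run the protocol and both obtain $\hat\theta$. They can compute $g(\hat\theta,-\eps)$ to within $\kappa_1\eps/3$ with $O(\log(1/\eps))$ further bits. This decides disjointness on $k(d-k)=\Omega(d\eps^{-2})$ elements with error at most $1/3$, and the bound follows.
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}. The last construction uses just one constraint beyond the simplex, namely a fixed allocation between two asset classes. Some constraint is needed for a statement about all non-convex $l$: if $l$ is concave and $\Theta=\Delta_d$, a single asset is optimal.

\section{Conclusions}\label{sec:conc}

We determined, up to logarithmic factors, the communication cost of federated UBSR portfolio optimization with bounded losses when $d\ge\eps^{-8}$. Every convex loss function costs as much as the mean. Every locally bi-Lipschitz non-convex loss function costs as much as uploading a sample, once the range of the losses is large enough.

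Three questions remain open. We do not know the smallest $d$ at which the convex bound takes effect, and we have no reason to think that the exponent $8$ is optimal. Our protocol is highly interactive, using $\tO(\sqrt d)$ rounds in this regime, and the trade-off between rounds and bits is undetermined. Finally, the protocol computes moments of log-concave measures, which the communication model treats as free. We have not analyzed its running time when those moments are estimated by sampling.

\appendix
\section{Minor technical results}

\subsection{Small tilts}

\begin{lemma}\label{lem:small}
There is an absolute constant $\delta_1>0$ with the following property. Let $Y$ be log-concave in $\R^k$ with $\norm{\E Y}\le\vartheta$ and $\norm{\Cov Y-I}\le\vartheta$, where $\vartheta\le1/2$. If $\norm u\le\delta_1$, then $\log\E e^{\ip uY}\le1$. Moreover, after tilting by $e^{\ip uY}$, the mean is within $C(\vartheta+\norm u^2)$ of $u$, and the covariance is within $C(\vartheta+\norm u)$ of $I$.
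\end{lemma}

\begin{proof}
Put $Y'=Y-\E Y$ and $S=\ip u{Y'}$, and let $v$ be a unit vector. We use $|e^S-1|\le|S|e^{|S|}$ and $|e^S-1-S|\le S^2e^{|S|}$. H\"older's inequality and (F2) give, for small $\norm u$,
\begin{gather*}
\E e^S=1+O(\norm u^2),\qquad \E\big[\ip v{Y'}e^S\big]=v^T(\Cov Y)u+O(\norm u^2),\\
\E\big[\ip v{Y'}^2e^S\big]=v^T(\Cov Y)v+O(\norm u).
\end{gather*}
The constants are absolute, because only one-dimensional marginals are involved. Divide by $\E e^S$ and take the supremum over $v$.
\end{proof}

\subsection{Bounds on the potential and the covariance}

\begin{lemma}\label{lem:apriori}
If a deep point $x^\circ$ exists, then \eqref{eq:apriori} holds.
\end{lemma}

\begin{proof}
For $c\ne0$, the ball of radius $1/(2N)$ around $x^\circ+c/(2N\norm c)$ lies in $K$. It occupies at least a fraction $(2N^2)^{-n}$ of the volume of $K$. Jensen's inequality on this ball gives $\Phi(c)\ge\norm c/(2N)$. The case $c=0$ is immediate.

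The upper bounds $\Sigma(c)\preceq N^2I$ and $H(c)\preceq N^4I$ follow from $K\subseteq B(0,N)$ and $\norm A\le N$. For the lower bounds, let $X$ have the tilted law, let $U$ be independent and uniform on $B(x^\circ,1/N)$, and put $\tau=1/(2n+2N\norm c)$. The vector $(1-\tau)X+\tau U$ lies in $K$. Its density is at most $(1-\tau)^{-n}e^{2\tau N\norm c}\le e^2$ times that of $X$. Hence, for every unit vector $v$ and $\norm c\le N^4$,
\[
\Var\ip vX\ge e^{-2}\tau^2\Var\ip vU=\frac{e^{-2}\tau^2}{N^2(n+2)}\ge N^{-14}.
\]
The bound on $H(c)$ follows from $AA^T\succeq I$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.

\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

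\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.

\bibitem{CLS} M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.

\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{FS} H. F\"ollmer and A. Schied. Convex measures of risk and trading constraints. \emph{Finance Stoch.} 6, 2002.

\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.

\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 1983.

\bibitem{GPB} S. Gupte, Prashanth L. A. and S. P. Bhat. Gradient-based stochastic optimization of utility-based shortfall risk. arXiv:2506.01101, 2025.

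\bibitem{Hegde} V. Hegde, A. S. Menon, Prashanth L. A. and K. Jagannathan. Online estimation and optimization of utility-based shortfall risk. arXiv:2111.08805, 2021.

\bibitem{HZ} Z. Hu and D. Zhang. Utility-based shortfall risk: efficient computations via Monte Carlo. \emph{Naval Res. Logist.} 65, 2018.

\bibitem{KaS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5, 1992.

\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

\bibitem{Klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem{KS} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. \emph{COLT}, 2025.

\bibitem{LLV} A. Laddha, Y. T. Lee and S. Vempala. Strong self-concordance and sampling. \emph{STOC}, 2020.

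\bibitem{LZ} G. Lan and Z. Zhang. Optimal methods for convex risk-averse distributed optimization. \emph{SIAM J. Optim.} 33, 2023.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem{Nes} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.

\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.

\bibitem{RK} H. Rahimi and D. Kalogerias. FedeRage: provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

\bibitem{RP} H. G. Ramaswamy and Prashanth L. A. Optimizing shortfall risk metric for learning regression models. arXiv:2505.17777, 2025.

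\bibitem{Raz} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.

\bibitem{SY} Z. Song and Z. Yu. Oblivious sketching-based central path method for linear programming. \emph{ICML}, 2021.

\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.

\bibitem{VWW} S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wang} S. Wang, K. Huang, L. Xu and K. H. Johansson. Distributed risk-averse optimization via CVaR. arXiv:2609.04460, 2026.

\bibitem{Zhang} L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.

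\end{thebibliography}

\end{document}
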